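# Exact Conditions for Tripartite and Robust $k$-Partite Consensus in Clustering Balanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integrator agents on an undirected, signed, weighted and connected graph that is partitioned into mutually antagonistic clusters. We ask when the agents' stubbornness degrees can be tuned so that each cluster reaches agreement. For three clusters we give a necessary and sufficient condition, and we determine exactly which signed graphs admit a solution for all weights and which for some weights. This strengthens and corrects a theorem of De Pasquale and Valcher. For $k$ clusters we characterize the graphs on which, for every range of weight moduli bounded away from zero and infinity, one set of ratios between the final opinions can be enforced throughout the range. Deciding solvability for given rational weights takes polynomial time for fixed $k$, and is $\exists\mathbb R$-complete when $k$ is part of the input. We also characterize when sign consensus among three clusters can be achieved.

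## I. Introduction

A signed graph describes a community in which both friendship and hostility occur. It is *clustering balanced* [5] if the agents split into clusters so that friends lie in the same cluster and enemies in different ones. With two clusters, Altafini's protocol [1] drives a connected network to two opposite opinions. When at least three clusters are needed, it drives all opinions to zero. One may then try to obtain a nontrivial agreement inside each cluster by changing only the weight that each agent gives to its own opinion, called its *stubbornness*.

This problem was posed by De Pasquale and Valcher, whose two sufficient conditions are the strongest results on it that we know. The first [7, Theorem 4] covers $k$ clusters. It requires a "close friendship" property and *homogeneity*, meaning that each block of the adjacency matrix has constant row sums. The second [6, Theorem 4] drops homogeneity but covers only three clusters. It requires close friendship, and also that all agents of two clusters have enemies in specified clusters. The conclusions of [6] ask for weaker graph conditions, for an extension to $k$ clusters, and for a distributed update of the stubbornness degrees.

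Related work concerns the definiteness of a given signed Laplacian, studied through graph topology in [2] and through effective resistance in [3], [14]. Diagonal compensation is used in [12] to stabilize signed networks, and [13] studies consensus, polarization and clustering under a generalized Laplacian flow with two prescribed groups. In our problem the diagonal is free, and the limit must be constant on each of three or more prescribed clusters.

For connected, undirected, clustering balanced graphs we obtain the following results.

- For three clusters and given weights, solvability is equivalent to a definiteness test with one scalar parameter (Theorem 5).
- For three clusters, solvability for all weights is equivalent to a path condition, the *bypass property* (Theorem 6). This is therefore the weakest weight-independent hypothesis under which the conclusion of [6, Theorem 4] holds. It covers one of the two cases of that theorem. The other case is false as stated (Example 3).
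- For $k$ clusters, a ranked version of the bypass property characterizes robust solvability (Theorem 7). Once $k$ common constants are fixed, each agent can compute its stubbornness from its own edges, even if their weights vary in time within known bounds and keep their signs. This also removes the equalities among weights required in [7] (Corollary 8).
- The decision problem is polynomial for each fixed $k$, and $\exists\mathbb R$-complete for unrestricted $k$ (Theorem 9).

Section II states the problem and Section III solves it for three clusters. Section IV treats $k$ clusters and Section V treats sign consensus.

**Preliminaries.** We write $[1,n]=\{1,\dots,n\}$. The $i$th entry of a vector $\mathbf v$ is $v_i$ or $[\mathbf v]_i$. For a symmetric matrix $X$, the notation $X\succeq0$ means that $X$ is positive semidefinite. We call $X$ *positive definite on* a subspace $\mathcal U$ if $\mathbf y^\top X\mathbf y>0$ for all nonzero $\mathbf y\in\mathcal U$. This holds vacuously if $\mathcal U=\{0\}$. For a graph $\mathcal G$, the subgraph induced by a vertex set $S$ is $\mathcal G[S]$, and $\mathcal G-\mathcal F$ is obtained by deleting the edges in $\mathcal F$.

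We repeatedly use a standard form of Finsler's lemma.

**Lemma 1** [4]. *Let $X$ be symmetric, $Y\succeq0$, and $\mathcal U$ a subspace. If $X$ is positive definite on $\mathcal U\cap\ker Y$, then $X+zY$ is positive definite on $\mathcal U$ for all sufficiently large $z$.*

## II. Tripartite and $k$-partite consensus: Problem statement

The agents are the vertices of a graph $\mathcal G=(\mathcal V,\mathcal E,\mathcal A)$ with $\mathcal V=[1,N]$. The adjacency matrix $\mathcal A=(a_{ij})$ is symmetric with zero diagonal, and $\{i,j\}\in\mathcal E$ exactly when $a_{ij}\ne0$. Agents $i,j$ are *friends* if $a_{ij}>0$ and *enemies* if $a_{ij}<0$. The following assumption holds throughout.

**Assumption 1** [Connectedness and clustering]. The graph $\mathcal G$ is connected, and $\mathcal V$ is partitioned into $k\ge3$ nonempty clusters $\mathcal V_1,\dots,\mathcal V_k$. Friends belong to the same cluster and enemies to different clusters.

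In [6] the partition must also be *minimal*, that is, no such partition has fewer clusters. Our theorems do not need minimality, but our examples and our hardness construction satisfy it.

As in [6], [7], the dynamics $\dot{\mathbf x}=\mathbf u$ and the feedback $\mathbf u=-\mathcal M\mathbf x$ give

$$\dot{\mathbf x}(t)=-\mathcal M\mathbf x(t),\qquad \mathcal M=\mathcal D-\mathcal A,\qquad \mathcal D=\operatorname{diag}\{d_1,\dots,d_N\}.\tag{1}$$

The stubbornness degrees $d_i$ are the design parameters.

A *profile* is a nonzero vector $\mathbf c\in\mathbb R^k$. For $\mathbf c\in\mathbb R^k$, let $\mathbf v(\mathbf c)\in\mathbb R^N$ be equal to $c_p$ on $\mathcal V_p$ for each $p$. System (1) reaches *$k$-partite consensus* (*tripartite* if $k=3$) if, for almost every $\mathbf x(0)$, the state converges to $\mathbf v(\mathbf c)$ for some profile $\mathbf c$ depending on $\mathbf x(0)$. By the spectral theorem [7, Lemma 1], this is equivalent to

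$$\mathcal M\succeq0,\qquad \{0\}\ne\ker\mathcal M\subseteq\{\mathbf v(\mathbf c):\mathbf c\in\mathbb R^k\}.\tag{2}$$

The problem is *solvable* if some $\mathcal D$ satisfies (2). The phrases "for all weights" and "for some weights" refer to the symmetric matrices with the same positive, negative and zero pattern as $\mathcal A$.

Let $\mathcal E_{pq}=\mathcal E_{qp}$ be the set of edges with one end in $\mathcal V_p$ and the other in $\mathcal V_q$, where $p=q$ is allowed. Define the $N\times N$ Laplacians $L_{pq}\succeq0$ by

$$\mathbf y^\top L_{pq}\mathbf y=\sum_{\{i,j\}\in\mathcal E_{pq}}|a_{ij}|(y_i-y_j)^2 .$$

Set $\mathcal U_0=\{\mathbf y\in\mathbb R^N:y_1=0\}$ and, for $r\in[1,k]$,

$$\mathcal U_r=\{\mathbf y\in\mathcal U_0:\ y_i=y_j\text{ for every edge }\{i,j\}\text{ with an end in }\mathcal V_r\}.$$

To obtain a basis of $\mathcal U_r$, keep only the edges with an end in $\mathcal V_r$ and take the indicator vectors of the connected components that do not contain agent 1.

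## III. Tripartite consensus: Problem solution

The first two lemmas hold for every $k$. They use the classical ground-state change of variables $x_i=v_iy_i$, which for $v_i=\pm1$ is the gauge transformation of [1].

Let $\mathbf v\in\mathbb R^N$ be nonzero, with support $S$, and put

$$Q_{\mathbf v}(\mathbf y)=\sum_{\{i,j\}\in\mathcal E,\ i,j\in S}a_{ij}v_iv_j(y_i-y_j)^2,\qquad\mathbf y\in\mathbb R^S .$$

The equation $\mathcal M\mathbf v=0$ says that $[\mathcal A\mathbf v]_i=0$ for $i\notin S$ and that

$$d_i=\frac1{v_i}\sum_j a_{ij}v_j\qquad(i\in S).\tag{3}$$

Suppose that (3) holds. Let $x_i=v_iy_i$ on $S$ and $x_i=0$ elsewhere. Substituting $d_iv_i^2=\sum_ja_{ij}v_iv_j$ gives

$$\mathbf x^\top\mathcal M\mathbf x=Q_{\mathbf v}(\mathbf y).\tag{4}$$

**Lemma 2.** *There is a diagonal $\mathcal D$ with $\mathcal M\succeq0$ and $\ker\mathcal M=\operatorname{span}\{\mathbf v\}$ if and only if*

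*(a) $[\mathcal A\mathbf v]_i=0$ for all $i\notin S$, and*

*(b) $Q_{\mathbf v}(\mathbf y)>0$ for all nonconstant $\mathbf y\in\mathbb R^S$.*

*Proof.* Necessity follows from $\mathcal M\mathbf v=0$ and (4). For sufficiency, define $\mathcal M_0$ by using (3) on $S$ and $d_i=0$ elsewhere. Let $Y$ be the diagonal projection onto the coordinates outside $S$. Then $\mathcal M_0\mathbf v=Y\mathbf v=0$. By (4) and (b), $\mathcal M_0$ is positive definite on $\mathbf v^\perp\cap\ker Y$. By Lemma 1, $\mathcal M=\mathcal M_0+zY$ is positive definite on $\mathbf v^\perp$ for large $z$. ∎

**Lemma 3.** *The problem is solvable if and only if $\mathbf v(\mathbf c)$ satisfies (a) and (b) for some profile $\mathbf c$.*

*Proof.* By Lemma 2, it suffices to turn any solution of (2) into one with a one-dimensional kernel. Suppose that $\dim\ker\mathcal M\ge2$. Choose a cluster on which some kernel vector is nonzero, and add $1$ to all its stubbornness degrees. The new matrix is positive semidefinite, and its kernel consists of the old kernel vectors that vanish on this cluster. Kernel vectors are constant on clusters, so the dimension drops by exactly one. Repeat as needed. ∎

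If $\mathbf c$ has no zero entry, (a) is void. Since $Q_{\mathbf v}$ is unchanged by adding a constant to $\mathbf y$, condition (b) then says that

$$L(\mathbf c):=\sum_pc_p^2L_{pp}-\sum_{p<q}c_pc_qL_{pq}\quad\text{is positive definite on }\mathcal U_0.\tag{5}$$

In the rest of this section $k=3$, and $(p,q,r)$ denotes an ordering of $1,2,3$. For $\tau>0$ set

$$\Gamma_{pq}(\tau)=\tau^2L_{pp}-\tau L_{pq}+L_{qq}.$$

**Definition 1** [Bypass property]. The ordering $(p,q,r)$ has the *bypass property* if the ends of every edge of $\mathcal E_{pq}$ are joined by a path in $\mathcal G-(\mathcal E_{pq}\cup\mathcal E_{qq})$.

**Lemma 4.** *If $(p,q,r)$ has the bypass property, then $\Gamma_{pq}(\tau)$ is positive definite on $\mathcal U_r$ for all large $\tau$.*

*Proof.* Let $\mathbf y\in\mathcal U_r$ satisfy $\mathbf y^\top L_{pp}\mathbf y=0$. Then $\mathbf y$ is constant along every edge outside $\mathcal E_{pq}\cup\mathcal E_{qq}$, so $\mathbf y^\top L_{pq}\mathbf y=0$ by the bypass property. Both forms are positive semidefinite, so there is $\kappa\ge0$ with $\mathbf y^\top L_{pq}\mathbf y\le\kappa\,\mathbf y^\top L_{pp}\mathbf y$ on all of $\mathcal U_r$. For $\tau>\kappa$ and $\mathbf y\in\mathcal U_r$,

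$$\mathbf y^\top\Gamma_{pq}(\tau)\mathbf y\ge\tau(\tau-\kappa)\,\mathbf y^\top L_{pp}\mathbf y+\mathbf y^\top L_{qq}\mathbf y\ge0 .$$

If the middle expression vanishes, $\mathbf y$ is constant along every edge of $\mathcal G$, and hence $\mathbf y=0$. ∎

We can now characterize solvability for given weights.

**Theorem 5.** *Under Assumption 1 with $k=3$, the following are equivalent.*

*(i) The tripartite consensus problem is solvable.*

*(ii) For some ordering $(p,q,r)$ and some $\tau>0$, the matrix $\Gamma_{pq}(\tau)$ is positive definite on $\mathcal U_r$.*

*(iii) There is a solution with $\ker\mathcal M=\operatorname{span}\{\mathbf v(\mathbf c)\}$, where $c_1,c_2,c_3$ are nonzero and pairwise distinct.*

*Given (ii), a solution is obtained from (3) with $\mathbf v=\mathbf v(\mathbf c)$, $(c_p,c_q,c_r)=(\tau,1,-z)$, and any sufficiently large $z$.*

*Proof.* (ii) ⇒ (iii). Let $Y=L_{rr}+\tau L_{pr}+L_{qr}$, so that $\mathcal U_0\cap\ker Y=\mathcal U_r$. For the stated profile,

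$$L(\mathbf c)=\Gamma_{pq}(\tau)+zY+(z^2-z)L_{rr}.$$

By Lemma 1, condition (5) holds for large $z$, and Lemma 2 gives a solution. Condition (ii) is open in $\tau$, so we may take $\tau\ne1$. The three values are then distinct.

(iii) ⇒ (i) is immediate.

(i) ⇒ (ii). Take $\mathbf c$ as in Lemma 3.

Suppose first that $\mathbf c$ has no zero entry. Its entries cannot all have the same sign. Otherwise $Q_{\mathbf v(\mathbf c)}$ would be negative at the indicator vector of $\mathcal V_1$, because some edge leaves $\mathcal V_1$. After scaling we therefore have $(c_p,c_q,c_r)=(\tau,1,-z)$ with $\tau,z>0$. The forms of $L(\mathbf c)$ and $\Gamma_{pq}(\tau)$ agree on $\mathcal U_r$, so (5) gives (ii).

Suppose now that $c_q=0$. The support of $\mathbf v(\mathbf c)$ cannot be a single cluster, since an outside agent with an enemy in that cluster would violate (a). So the support is $\mathcal V_p\cup\mathcal V_r$. By (b), $\mathcal G[\mathcal V_p\cup\mathcal V_r]$ is connected, because $Q_{\mathbf v(\mathbf c)}$ vanishes at the indicator vector of any of its components. By (a), every agent of $\mathcal V_q$ with an enemy in $\mathcal V_p$ also has one in $\mathcal V_r$. These two facts give the bypass property for $(p,q,r)$, and Lemma 4 gives (ii). ∎

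Condition (ii) is a finite test. In a basis of $\mathcal U_r$, the determinant of the form is a polynomial in $\tau$ of degree less than $2N$. If it vanishes identically, the ordering fails. Otherwise its positive roots split $(0,\infty)$ into intervals of constant inertia, and it suffices to test one point in each.

We next separate the role of the graph from that of the weights. For $\gamma>0$, let $\mathcal A_\gamma$ be obtained by multiplying the positive entries of $\mathcal A$ by $\gamma$. A similar deformation is used for signed Laplacians in [2].

**Theorem 6.** *Under Assumption 1 with $k=3$, there is $\gamma^*\in[0,\infty]$ such that the problem for $\mathcal A_\gamma$ is solvable if and only if $\gamma>\gamma^*$. Moreover:*

*(A) The problem is solvable for all weights $\iff$ $\gamma^*=0$ $\iff$ some ordering has the bypass property.*

*(B) The problem is solvable for some weights $\iff$ $\gamma^*<\infty$ $\iff$ $\mathcal G-\mathcal E_{pq}$ is connected for some $p\ne q$.*

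*Proof.* For $\mathcal A_\gamma$, the matrix in Theorem 5(ii) is

$$\gamma\tau^2L_{pp}-\tau L_{pq}+\gamma L_{qq}.\tag{6}$$

Its definiteness on $\mathcal U_r$ is an open condition in $\gamma$ and is preserved when $\gamma$ increases. This gives $\gamma^*$.

(A) The bypass property implies solvability for all weights, by Lemma 4 and Theorem 5. That in turn implies $\gamma^*=0$.

Assume now that no ordering has the bypass property. For each $(p,q,r)$, some edge of $\mathcal E_{pq}$ joins two different components of $\mathcal G-(\mathcal E_{pq}\cup\mathcal E_{qq})$. At least one of the two does not contain agent 1. Its indicator vector $\mathbf y_{pq}$ satisfies

$$\mathbf y_{pq}\in\mathcal U_r,\qquad\mathbf y_{pq}^\top L_{pp}\mathbf y_{pq}=0,\qquad\mathbf y_{pq}^\top L_{pq}\mathbf y_{pq}>0 .$$

Choose $K>0$ such that $\mathbf y_{pq}^\top L_{qq}\mathbf y_{pq}\le K\,\mathbf y_{pq}^\top L_{pq}\mathbf y_{pq}$ for all six orderings. Suppose that (6) is positive definite on $\mathcal U_r$. Evaluating at $\mathbf y_{pq}$ gives $\tau<\gamma K$. Evaluating at $\mathbf y_{qp}$, which also lies in $\mathcal U_r$, gives $1<\gamma\tau K$. Hence $\gamma K>1$, and so $\gamma^*\ge1/K>0$.

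(B) If $\mathcal G-\mathcal E_{pq}$ is connected, then $L_{pp}+L_{qq}$ is positive definite on $\mathcal U_r$. So is (6), for $\tau=1$ and large $\gamma$. Hence $\gamma^*<\infty$, which implies solvability for some weights.

Conversely, suppose that $\mathcal G-\mathcal E_{pq}$ is disconnected. The indicator vector $\mathbf y$ of a component not containing agent 1 lies in $\mathcal U_r$, and $\mathbf y^\top\Gamma_{pq}(\tau)\mathbf y\le0$ for all $\tau>0$ and all weights. If this happens for every pair $p\ne q$, Theorem 5 excludes solvability. ∎

**Example 1.** Let each cluster be a path of at least three agents, and let the only negative edges form a triangle on the first agents of the paths. Every ordering has the bypass property, so the problem is solvable for all weights. Only three agents have enemies, and neither [6, Theorem 4] nor [7, Theorem 4] applies.

**Example 2.** Let $\mathcal V_1=\{1,2\}$, $\mathcal V_2=\{3,4\}$ and $\mathcal V_3=\{5,6\}$. Give weight $\gamma$ to $\{1,2\},\{3,4\},\{5,6\}$ and weight $-1$ to $\{2,3\},\{4,5\},\{6,1\}$. By symmetry it suffices to test $(p,q,r)=(1,2,3)$. In the coordinates $y_2,y_3$ of $\mathcal U_3$, the matrix to be tested is

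$$\begin{bmatrix}\gamma\tau^2-\tau&\tau\\ \tau&\gamma-\tau\end{bmatrix},$$

with determinant $\gamma\tau(\gamma\tau-\tau^2-1)$. It is positive definite for some $\tau>0$ exactly when $\gamma>2$. So the problem is solvable exactly when $\gamma>2$.

We now compare Theorem 6 with [6, Theorem 4]. For an ordering $(i_1,i_2,i_3)$, that theorem assumes:

- *close friendship:* any two distinct agents of $\mathcal V_{i_2}$ are friends, or have enemies in a common component of $\mathcal G[\mathcal V_{i_1}]$;
- every agent of $\mathcal V_{i_3}$ has an enemy in $\mathcal V_{i_2}$;
- for some $h\in\{i_2,i_3\}$, every agent of $\mathcal V_{i_1}$ has an enemy in $\mathcal V_h$.

If $h=i_2$, the first and third conditions make $\mathcal G[\mathcal V_{i_1}\cup\mathcal V_{i_2}]$ connected. The second then gives the bypass property for $(i_1,i_3,i_2)$, so Theorem 6 contains this case. If only $h=i_3$ is available, the conclusion can fail.

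**Example 3.** Keep the clusters of Example 2, with no positive edges. Give weight $-1$ to the triangle $\{1,3\},\{3,5\},\{1,5\}$ and to the pendant edges $\{2,3\},\{4,5\},\{6,1\}$. The triangle makes the partition minimal.

Agents $5,6$ are enemies of $1$, agents $3,4$ are enemies of $5$, and agents $1,2$ are enemies of $3$. So all the hypotheses above hold with $(i_1,i_2,i_3)=(1,3,2)$ and $h=2$.

However, $\mathcal M\succeq0$ forces $d_2,d_4,d_6>0$, and rows $2,4,6$ of $\mathcal M\mathbf v(\mathbf c)=0$ read

$$c_2=-d_2c_1,\qquad c_3=-d_4c_2,\qquad c_1=-d_6c_3 .$$

Thus $(1+d_2d_4d_6)c_1=0$ and $\mathbf c=0$, so the problem is not solvable. The gap in [6] is that the stubbornness degrees of one cluster are first taken sufficiently large and are later fixed by the kernel equations.

## IV. $k$-partite consensus

Let $k\ge3$ be arbitrary. We extend the bypass property by giving each cluster a sign and an order of magnitude.

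**Definition 2** [Admissible ranking]. A *ranking* is a pair $(\boldsymbol\sigma,\mathbf h)\in\{\pm1\}^k\times\mathbb R^k$. An edge $e\in\mathcal E_{pq}$ has *level* $\ell(e)=h_p+h_q$. It is *discordant* if $p\ne q$ and $\sigma_p=\sigma_q$, and *concordant* otherwise. The ranking is *admissible* if the ends of every discordant edge $e$ are joined by a path of concordant edges, all of level greater than $\ell(e)$.

For example, suppose that the edges with an end in one cluster $\mathcal V_r$ connect all agents. Then $(\sigma_r,h_r)=(-1,1)$ and $(\sigma_p,h_p)=(1,0)$ for $p\ne r$ is an admissible ranking.

Admissibility is preserved by small perturbations of $\mathbf h$, by positive scaling, and by adding a common constant to its entries. We may therefore take the $h_p$ to be distinct nonnegative integers. Such a ranking is called *normalized*.

For $\Lambda\ge1$, let $\mathcal W_\Lambda$ be the set of symmetric matrices with the sign pattern of $\mathcal A$ whose nonzero entries have modulus between $1$ and $\Lambda$. A profile $\mathbf c$ is *$\Lambda$-robust* if, for every adjacency matrix in $\mathcal W_\Lambda$, some $\mathcal D$ satisfies (2) with $\mathbf v(\mathbf c)\in\ker\mathcal M$.

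**Theorem 7.** *Under Assumption 1, the following are equivalent.*

*(i) A $\Lambda$-robust profile exists for every $\Lambda\ge1$.*

*(ii) A $\Lambda$-robust profile exists for $\Lambda=|\mathcal E|$.*

*(iii) An admissible ranking exists.*

*Moreover, given a normalized admissible ranking and $\Lambda\ge1$, set*

$$T=2\Lambda N|\mathcal E|,\qquad c_p=\sigma_pT^{h_p},\qquad\mathbf v=\mathbf v(\mathbf c).$$

*Let $\mathcal A(t)\in\mathcal W_\Lambda$ be piecewise continuous, and let each agent compute $d_i(t)$ from its current weights by (3). Then*

$$\|\mathbf x(t)-\alpha\mathbf v\|\le e^{-\mu t}\|\mathbf x(0)-\alpha\mathbf v\|,\qquad\alpha=\frac{\mathbf v^\top\mathbf x(0)}{\|\mathbf v\|^2},\quad\mu=\frac1{2N\|\mathbf v\|^2}.\tag{7}$$

*Proof.* (i) ⇒ (ii) is immediate.

(ii) ⇒ (iii). Let $\mathbf c$ be $\Lambda$-robust with $\Lambda=|\mathcal E|\ge2$, and let $\mathbf v=\mathbf v(\mathbf c)$. If $\mathbf c$ had a zero entry, some edge $\{i,j\}$ would have $v_i=0\ne v_j$. The equation $[\mathcal A\mathbf v]_i=0$ could not hold for two matrices of $\mathcal W_\Lambda$ that differ only on this edge. So $\mathbf c$ has no zero entry, and we set $\sigma_p=\operatorname{sgn}c_p$ and $h_p=\log|c_p|$.

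Suppose that a discordant edge $e=\{i,j\}$ violates admissibility. Let $Z$ be the set of agents reachable from $i$ along concordant edges of level greater than $\ell(e)$. Then $j\notin Z$, and every concordant edge $\{u,w\}$ leaving $Z$ has $|v_uv_w|\le|v_iv_j|$.

Give modulus $\Lambda$ to the discordant edges and modulus $1$ to the others. In $Q_{\mathbf v}$, concordant edges have positive coefficients and discordant edges have negative ones. At the indicator vector of $Z$, the form is therefore at most

$$(|\mathcal E|-1-\Lambda)\,|v_iv_j|<0 .$$

By (4), this contradicts $\mathcal M\succeq0$.

(iii) ⇒ (i). We use a standard path comparison, as in [8]. Take the profile in the statement and any matrix of $\mathcal W_\Lambda$. Write $Q_{\mathbf v}=Q_+-Q_-$, where the nonnegative forms $Q_+$ and $Q_-$ collect the concordant and discordant edges, respectively. For $e=\{i,j\}$, put $\Delta_e=(y_i-y_j)^2$. The coefficient of $\Delta_e$ has modulus between $T^{\ell(e)}$ and $\Lambda T^{\ell(e)}$.

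Let $e$ be discordant, and let $P$ be a path as in Definition 2. It has fewer than $N$ edges, each of level at least $\ell(e)+1$. By the Cauchy–Schwarz inequality, the contribution of $e$ to $Q_-$ is at most

$$\Lambda T^{\ell(e)}N\sum_{f\in P}\Delta_f\le\frac{\Lambda N}{T}\,Q_+(\mathbf y).$$

Summing over the discordant edges gives $Q_-\le Q_+/2$.

By admissibility, the concordant edges connect $\mathcal V$. Their coefficients are at least $1$. Applying Cauchy–Schwarz along a concordant path from a smallest to a largest entry of $\mathbf y$ gives

$$Q_{\mathbf v}(\mathbf y)\ge\tfrac12Q_+(\mathbf y)\ge\frac{(\max_iy_i-\min_iy_i)^2}{2N}.$$

Now let $\mathbf x\perp\mathbf v$ and $y_i=x_i/v_i$. Since $\sum_iv_i^2y_i=0$, we have $\min_iy_i\le0\le\max_iy_i$. Hence $\|\mathbf x\|^2\le\|\mathbf v\|^2(\max_iy_i-\min_iy_i)^2$. With $\mathcal D$ given by (3), identity (4) yields

$$\mathcal M\mathbf v=0,\qquad\mathbf x^\top\mathcal M\mathbf x\ge\mu\|\mathbf x\|^2\quad\text{for }\mathbf x\perp\mathbf v.\tag{8}$$

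This proves (i).

In the time-varying case, (8) holds at every instant. Thus $\mathbf v^\top\mathbf x(t)$ is constant, and $\mathbf w=\mathbf x-\alpha\mathbf v$ satisfies $\frac{d}{dt}\|\mathbf w\|^2\le-2\mu\|\mathbf w\|^2$ almost everywhere. This proves (7). ∎

Every adjacency matrix with the given sign pattern is a positive multiple of a matrix in some $\mathcal W_\Lambda$. So an admissible ranking gives solvability for all weights, with $k$ distinct nonzero final opinions for almost every initial state.

For $k=3$ the converse also holds. By Theorem 6, solvability for all weights gives an ordering $(p,q,r)$ with the bypass property. The ranking $(\sigma_p,\sigma_q,\sigma_r)=(1,1,-1)$, $(h_p,h_q,h_r)=(1,0,2)$ is then admissible.

**Corollary 8.** *Under Assumption 1, suppose that*

*1) whenever $p\ne q$ and $\mathcal E_{pq}\ne\emptyset$, every agent of $\mathcal V_q$ has an enemy in $\mathcal V_p$, and*

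*2) $\mathcal G[\mathcal V_p\cup\mathcal V_q]$ is connected for some $p\ne q$.*

*Then an admissible ranking exists, and the problem is solvable for all weights.*

*Proof.* Number the clusters so that $\mathcal G[\mathcal V_1\cup\mathcal V_2]$ is connected and each $\mathcal V_q$, $q\ge2$, is adjacent to an earlier cluster. Let $f(q)<q$ be the least index of a cluster adjacent to $\mathcal V_q$. Set $\sigma_1=1$, $\sigma_q=-\sigma_{f(q)}$ for $q\ge2$, and $h_q=-2^q$ for all $q$. By 1) and induction, for each $m\ge2$ the concordant edges inside $\mathcal V_1\cup\dots\cup\mathcal V_m$ connect that set.

Let $\{i,j\}$ be discordant, with $i\in\mathcal V_p$, $j\in\mathcal V_q$ and $p<q$. Then $f(q)<p$, so $q\ge3$. Agent $j$ has an enemy $l\in\mathcal V_{f(q)}$, and the concordant edge $\{j,l\}$ has level $h_{f(q)}+h_q>h_p+h_q$. Agent $l$ is joined to $i$ by concordant edges inside $\mathcal V_1\cup\dots\cup\mathcal V_{q-1}$. Their levels are at least $2h_{q-1}=h_q>h_p+h_q$. ∎

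Corollary 8 contains [7, Theorem 4]. Homogeneity implies 1). Given 1), close friendship of a single cluster $\mathcal V_{i_2}$ relative to $\mathcal V_{i_1}$ implies 2). Indeed, if these two clusters are adjacent, their union induces a connected graph. If they are not, $\mathcal V_{i_2}$ is a clique, and its union with any adjacent cluster induces a connected graph. Under homogeneity, (3) is also constant on each cluster, as required in [7].

We turn to deciding solvability for given weights. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existence of a real solution of a system of polynomial equations and inequalities with integer coefficients. It contains NP. We use two known results.

- For a fixed number of variables, such systems can be decided in time polynomial in the number of polynomials, their degree and the bit size of their coefficients [11].
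- The following problem, *simple order type realizability*, is $\exists\mathbb R$-complete ([10]; see [9, Section 4]). Given signs $\chi_{ijl}\in\{\pm1\}$ for $1\le i<j<l\le n$, decide whether there are points $(\xi_i,\eta_i)\in\mathbb R^2$ such that, for all these triples,

$$\chi_{ijl}\,(\xi_i\eta_j+\xi_j\eta_l+\xi_l\eta_i-\xi_j\eta_i-\xi_l\eta_j-\xi_i\eta_l)>0 .\tag{9}$$

**Theorem 9.** *Consider graphs with rational weights and a given partition satisfying Assumption 1. For each fixed $k$, solvability can be decided in polynomial time. If $k$ is part of the input, it is $\exists\mathbb R$-complete, and hence NP-hard, even for weights $\pm1$ and minimal partitions.*

*Proof.* **Fixed $k$.** Apply Lemma 3 to each of the $2^k-1$ possible supports of $\mathbf c$. Condition (a) consists of at most $N$ linear equations. Condition (b) says that the matrix of $Q_{\mathbf v(\mathbf c)}$, with one row and the corresponding column deleted, has positive leading principal minors. These minors are polynomials of degree at most $2N$ in at most $k$ variables, and can be computed in polynomial time by interpolation. Now apply [11].

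**Membership in $\exists\mathbb R$.** By Lemmas 2 and 3, solvability is equivalent to the existence of $\mathbf c\ne0$, a diagonal $\mathcal D$ and square matrices $R,R'$ such that

$$\mathcal M\mathbf v(\mathbf c)=0,\qquad\mathcal M+\mathbf v(\mathbf c)\mathbf v(\mathbf c)^\top=R^\top R,\qquad RR'=I .$$

**Hardness.** We reduce from (9) in three steps.

*Step 1: rewriting the inequalities.* After translating the points, we may require all $\xi_i,\eta_i$ to be positive. For $i\ne j$, introduce positive unknowns $\zeta_{ij},\omega_{ij}$ and impose the following conditions.

- (C1) The inequalities (9) hold after they are expanded and each monomial $\xi_i\eta_j$ with coefficient $+1$ is replaced by $\zeta_{ij}^2$.
- (C2) $\omega_{ij}^2-\omega_{ij}\zeta_{ij}>0$.
- (C3) The form $\xi_i^2u^2+\eta_j^2w^2+\zeta_{ij}^2(u-w)^2-\omega_{ij}\zeta_{ij}(u^2+w^2)$ in $(u,w)$ is positive definite.

With $\varepsilon=\zeta_{ij}(\omega_{ij}-\zeta_{ij})$, the matrix of the form in (C3) is

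$$\begin{bmatrix}\xi_i^2-\varepsilon&-\zeta_{ij}^2\\-\zeta_{ij}^2&\eta_j^2-\varepsilon\end{bmatrix}.$$

Condition (C2) gives $\varepsilon>0$. Then (C3) gives $\zeta_{ij}^2<\xi_i\eta_j$, so (C1) implies (9). Conversely, given a positive solution of (9), choose $\zeta_{ij}^2$ slightly below $\xi_i\eta_j$, and then $\omega_{ij}$ slightly above $\zeta_{ij}$. This satisfies (C1)–(C3).

Rename the positive unknowns $c_1,\dots,c_{k-1}$. Multiply the left side of each inequality in (C1) and (C2) by the square of its own new variable. Add these forms and those of (C3), using disjoint variables throughout. With one more coordinate $y_o=0$, the sum can be written as

$$\Psi_{\mathbf c}(\mathbf y)=\sum_{e=\{u,w\}}\lambda_e(y_u-y_w)^2 .$$

Here $e$ ranges over the edges of a connected multigraph $\mathcal H$ of size $O(n^3)$ with root $o$. Each label $\lambda_e$ is either $c_p^2$, or $-c_pc_q$ with $p\ne q$. Thus (9) is feasible if and only if $\Psi_{\mathbf c}$ is positive definite on $\{y_o=0\}$ for some $c_1,\dots,c_{k-1}>0$.

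*Step 2: the signed graph.* Let $\mathcal V_k$ be the vertex set of $\mathcal H$, with $o$ as agent 1 and with no edges inside $\mathcal V_k$. For each edge $e=\{u,w\}$ of $\mathcal H$, add an agent $e_u$ that is an enemy of $u$ and an agent $e_w$ that is an enemy of $w$.

- If $\lambda_e=c_p^2$, put $e_u,e_w$ in $\mathcal V_p$ and make them friends.
- If $\lambda_e=-c_pc_q$, put them in $\mathcal V_p$ and $\mathcal V_q$, respectively, and make them enemies.

For each $p<k$, add two further agents $s_p,s_p'\in\mathcal V_p$, both enemies of $o$. Make $s_1',\dots,s_{k-1}'$ pairwise enemies. All weights are $\pm1$.

Assumption 1 holds, and the negative clique on $o,s_1',\dots,s_{k-1}'$ makes the partition minimal. The edges with an end in $\mathcal V_k$ form disjoint stars that cover $\mathcal V$, one for each vertex of $\mathcal H$. So $\mathcal U_k$ is identified with the vectors on $\mathcal H$ that vanish at $o$. On $\mathcal U_k$ the form of $L(\mathbf c)$ equals $\Psi_{\mathbf c}$, because the clique lies within one star.

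*Step 3: equivalence.* Suppose that the consensus problem is solvable, and take $\mathbf c$ and $\mathcal M$ from Lemmas 3 and 2. Agent $s_p$ has only the neighbour $o$, so $d_{s_p}c_p+c_k=0$. Also $d_{s_p}>0$, since $\mathcal M\succeq0$ and this row is nonzero. As $\mathbf c\ne0$, we may assume that $c_k<0<c_p$ for all $p<k$. Restricting (5) to $\mathcal U_k$ shows that $\Psi_{\mathbf c}$ is positive definite.

Conversely, suppose that $\Psi_{\mathbf c}$ is positive definite for some $c_1,\dots,c_{k-1}>0$, and set $c_k=-z$. Then $L(\mathbf c)=X+zY$, where $X$ does not depend on $z$ and $Y=\sum_{p<k}c_pL_{pk}$. Since $\mathcal U_0\cap\ker Y=\mathcal U_k$, Lemma 1 gives (5) for large $z$. The problem is then solvable by Lemma 3. ∎

## V. Sign consensus

Return to $k=3$. In *sign consensus*, one cluster tends to zero and the other two settle on opposite signs, without necessarily agreeing on values. By [6, Lemma 5], it occurs exactly when $\mathcal M$ is singular and positive semidefinite and, for some ordering $(p,q,r)$, every nonzero kernel vector vanishes on $\mathcal V_q$, has one strict sign on $\mathcal V_p$, and has the opposite strict sign on $\mathcal V_r$.

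**Theorem 10.** *Under Assumption 1 with $k=3$, some $\mathcal D$ achieves sign consensus if and only if, for some ordering $(p,q,r)$,*

*1) $\mathcal G[\mathcal V_p\cup\mathcal V_r]$ is connected, and*

*2) some $\mathbf v$ that is positive on $\mathcal V_p$, zero on $\mathcal V_q$ and negative on $\mathcal V_r$ satisfies $[\mathcal A\mathbf v]_i=0$ for all $i\in\mathcal V_q$.*

*Proof.* For $\mathbf v$ as in 2), all coefficients of $Q_{\mathbf v}$ are positive. So 1) gives condition (b) of Lemma 2, while 2) gives (a). This proves sufficiency.

Conversely, if sign consensus is achieved, a nonzero kernel vector $\mathbf v$ satisfies 2) up to sign. Let $\mathbf x$ agree with $\mathbf v$ on one component of $\mathcal G[\mathcal V_p\cup\mathcal V_r]$ and vanish elsewhere. By (4), $\mathbf x^\top\mathcal M\mathbf x=0$, so $\mathbf x\in\ker\mathcal M$. Its support must then be all of $\mathcal V_p\cup\mathcal V_r$, which proves 1). ∎

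Condition 2) is hypothesis b) of [6, Theorem 6]. The other graph hypotheses of that theorem imply 1), and can therefore be replaced by it.

## VI. Conclusions

For connected undirected networks with three antagonistic clusters, we have determined when stubbornness tuning achieves tripartite consensus for given weights, for all weights and for some weights, and when it achieves sign consensus. For $k$ clusters, admissible rankings characterize the existence of robust profiles for every $\Lambda$. The problem with given rational weights is polynomial for fixed $k$ and $\exists\mathbb R$-complete in general.

Some questions remain open. For $k\ge4$, we have not shown that an admissible ranking is necessary for solvability for all weights when the profile may depend on the exact weights. The profile in Theorem 7 is chosen centrally, although the stubbornness degrees are then updated locally. Its entries can be very unequal, and we have not optimized the rate in (7).
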